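# KRASNOSELSKI-MANN ITERATIONS IN THE WEAK TOPOLOGY OF HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider the Krasnoselski-Mann iteration of a nonexpansive self-mapping of a closed convex subset of a real Hilbert space, with steps of divergent sum and upper limit less than 1. We prove that either the iterates converge weakly to a fixed point, or their projections onto some subspace of dimension at most 12 tend to infinity in norm. In particular, the iterates converge weakly as soon as some subnet does. The corresponding statements fail in $c_0$, and for unaveraged iterates in Hilbert space.

**1. Iterations without fixed points.** Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $p: C \to C$ be nonexpansive. Given $x_0\in C$ and steps $t_n\in[0,1]$, the Krasnoselski-Mann iteration is

$$x_{n+1} := (1-t_n)x_n + t_n p(x_n). \tag{1}$$

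Unless we say otherwise, the steps satisfy

$$\sum t_n=\infty, \qquad \limsup t_n<1. \tag{2}$$

Borwein, Reich and Shafrir [3] proved that $\|p(x_n)-x_n\|$ then converges to the minimal displacement $r_C(p):=\inf_{x\in C}\|p(x)-x\|$. Together with Reich's theorem [11], this gives an alternative [3, Corollary 14]: either $\{x_n\}$ converges weakly to a fixed point, or $\|x_n\|\to\infty$.

We ask whether linear functionals can detect the divergence in the second case. If $r_C(p)>0$, one functional tends to infinity along the iterates ([3, Theorem 13]; see also Pazy [10] and Kohlberg and Neyman [8]). In finite dimensional normed spaces and for constant steps, a theorem of Lins [9] provides such a functional even when $r_C(p)=0$. We know of no corresponding result in infinite dimensional Hilbert space when $r_C(p)=0$. The directions $x_n/\|x_n\|$ have been studied in [2], [6], [12], and they need not converge [12].

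Divergence in norm does not answer the question. Call $z$ a *weak cluster point* of a sequence if every weak neighbourhood of $z$ contains terms of arbitrarily large index, that is, if some subnet converges weakly to $z$. If $\{e_n\}$ is orthonormal, then $0$ is a weak cluster point of $\{\sqrt n\,e_n\}$; see [7]. The usual proof that weak limits of iterates are fixed points does not apply to unbounded nets, because the term $\langle p(x_n)-x_n,x_n\rangle$ need not be small.

In this note we show that, under (2), twelve functionals always detect the divergence (Theorem 4). This yields the weak counterpart, in Hilbert space, of the theorem on norm cluster points in [3, Corollary 10]. The main tool is Proposition 3, a bound on the time that the iteration can spend in a ball. Example 12 shows that neither the Hilbert structure nor the averaging can simply be dropped.

We write

$$v(x):=p(x)-x,\qquad \sigma_n:=\|v(x_n)\|,\qquad S_n:=\sum_{j<n}t_j,\qquad M_n:=\max_{j\le n}\|x_j\|.$$

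For any steps in $[0,1]$, the sequence $\{\sigma_n\}$ is nonincreasing, and so is the distance between two sequences generated by (1) with the same steps [3, Lemma 1].

From here to the end of the proof of Theorem 4 we suppose that $p$ has no fixed point, so that $\|x_n\|\to\infty$. After discarding finitely many terms, translating and scaling, we may assume that for some $\delta\in(0,1)$

$$x_0=0,\qquad \|p(0)\|=1,\qquad t_n\le 1-\delta\ \text{ for all } n. \tag{3}$$

Then $\sigma_n\le1$ and $M_n\le S_n$. When $M_n>0$ we put

$$Q_n:=S_n/M_n\ge1.$$

We shall compare the iterates with points on Browder's approximating curve [4].

LEMMA 1. *For each $R>0$ there are a unit vector $u_R$ and a number $\nu_R\in(0,1]$ such that $c_R:=Ru_R$ lies in $C$ and $v(c_R)=\nu_Ru_R$. Moreover, for arbitrary steps in $[0,1]$:*

*(a)* $\|x_{n+1}-c_R\|\le\|x_n-c_R\|+t_n\nu_R$;

*(b)* $\|x_{n+1}-c_R\|^2\le\|x_n-c_R\|^2-t_n(1-t_n)\|v(x_n)-\nu_Ru_R\|^2+2t_n\nu_R\big(\langle u_R,x_{n+1}\rangle-R\big)$;

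*(c)* $\nu_R\big(\langle u_R,x_n\rangle-R\big)\ge-\sigma_n(\|x_n\|+R)$.

PROOF. For $0\le s<1$, the contraction $sp$ maps $C$ into itself. Its fixed point $z_s$ depends continuously on $s$, and $z_0=0$. For $s>0$ we have $v(z_s)=(s^{-1}-1)z_s$. If the curve were bounded, then $v(z_s)\to0$ as $s\to1$, and the demiclosedness principle [1, Chapter 4] would give a fixed point. So the curve contains a point $c_R$ of norm $R$, and $v(c_R)$ is a positive multiple of $c_R$. Also $R+\nu_R=\|p(c_R)\|\le R+\|p(0)\|$, whence $\nu_R\le1$.

For $x,y\in C$ and $t\in[0,1]$,

$$\begin{aligned}\|x+tv(x)-y-tv(y)\|^2&=(1-t)\|x-y\|^2+t\|p(x)-p(y)\|^2-t(1-t)\|v(x)-v(y)\|^2\\&\le\|x-y\|^2-t(1-t)\|v(x)-v(y)\|^2.\end{aligned}$$

Take $x=x_n$, $y=c_R$ and $t=t_n$. The left side becomes $\|x_{n+1}-c_R-t_n\nu_Ru_R\|^2$. The triangle inequality gives (a), and expanding the square gives (b).

Finally, nonexpansiveness implies $\langle v(c_R),x_n-c_R\rangle\ge\langle v(x_n),x_n-c_R\rangle$, which gives (c). ■

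We fix one such point $c_R$ for each $R$.

LEMMA 2. *(a) If $R\ge2$ and $\|x_{n+1}\|\le R/2$, then*

$$\|x_{n+1}-c_R\|^2\le\|x_n-c_R\|^2-\tfrac12t_n(\delta\sigma_n^2+\nu_RR).$$

*(b) If $R\ge\max\{2,2M_n\}$, then*

$$\langle u_R,x_n\rangle\ge\frac{S_n}{4}\Big(\frac{\delta\sigma_n^2}{R}+\nu_R\Big)\ge0.$$

*(c) If $0<R\le M_n/4$, then $\nu_R\ge1/(2Q_n)$.*

PROOF. (a) The last term in Lemma 1(b) is at most $-t_n\nu_RR$. Now use $1-t_n\ge\delta$, together with

$$\|v(x_n)-\nu_Ru_R\|^2\ge\tfrac12\sigma_n^2-\nu_R^2\qquad\text{and}\qquad\delta\nu_R^2\le\tfrac12\nu_RR.$$

(b) Sum (a) over the first $n$ steps. Since $\sigma_j\ge\sigma_n$ for $j<n$, we obtain

$$\|x_n\|^2-2R\langle u_R,x_n\rangle=\|x_n-c_R\|^2-R^2\le-\tfrac12S_n(\delta\sigma_n^2+\nu_RR).$$

(c) By Lemma 1(a), $M_n\le2R+\nu_RS_n\le M_n/2+\nu_RS_n$. ■

The number $1/Q_n$ is the mean speed at which the distance $M_n$ has been reached. A point moving along a line at this speed would cross a ball of radius $a$ in a time of order $aQ_n$. The iteration satisfies almost the same bound, however often it returns to the ball.

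PROPOSITION 3. *For each $\eta\in(0,1)$ there is a constant $K_\eta$ such that, whenever $a\ge1$ and $M_n>0$,*

$$\sum_{j<n,\ \|x_j\|\le a}t_j\ \le\ K_\eta\,a\,Q_n^{1+\eta}. \tag{4}$$

PROOF. Let $J:=\lceil1/\eta\rceil$. The left side of (4) is at most $S_n=M_nQ_n$, so we may assume that $M_n>4\cdot8^Ja$.

Consider the radii $R_i:=8^{-i}M_n/4$ for $0\le i\le J$. By Lemma 2(c), $\nu_{R_J}/\nu_{R_0}\le2Q_n$. Hence one of the $J$ successive ratios $\nu_{R_{i+1}}/\nu_{R_i}$ is at most $(2Q_n)^{1/J}$. The corresponding radius $R=R_i$ satisfies

$$R>8a,\qquad 8^{-J}M_n\le R\le M_n/4,\qquad \nu_{R/8}\le2Q_n^\eta\,\nu_R. \tag{5}$$

Consider the maximal intervals of indices in $\{0,\dots,n\}$ on which $\|x_j\|\le R/2$. Call such an interval a *visit* if it contains an index with $\|x_j\|\le a$. Let $i\le j$ be the first and last indices of this kind in a given visit. By Lemma 2(a),

$$\tfrac12\nu_RR\,(S_j-S_i)\le(R+a)^2-(R-a)^2=4aR.$$

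So the visit contributes at most $8a/\nu_R+1\le9a/\nu_R$ to the sum in (4).

We next count the visits. If a visit does not contain $n$, it is followed immediately by an index $l\le n$ with $\|x_l\|>R/2$. With $j$ as above,

$$\|x_l-c_{R/8}\|\ge3R/8,\qquad\|x_j-c_{R/8}\|\le a+R/8\le R/4.$$

Lemma 1(a) therefore gives $S_l-S_j\ge R/(8\nu_{R/8})$. The intervals $[j,l]$ belonging to different visits are disjoint. Thus at most $8\nu_{R/8}S_n/R$ visits do not contain $n$. At least one visit does not contain $n$, namely the one containing $0$, because $M_n>R/2$. So there are at most $16\nu_{R/8}S_n/R$ visits in all.

By (5), the sum in (4) is at most

$$144\,a\,\frac{\nu_{R/8}}{\nu_R}\,\frac{S_n}{R}\le288\cdot8^J\,a\,Q_n^{1+\eta}.\qquad■$$

**2. The main results.**

THEOREM 4. *Let $p$ be a nonexpansive self-mapping, without fixed points, of a nonempty closed convex subset $C$ of a real Hilbert space $H$. Suppose that $\{t_n\}$ satisfies (2). Then there are $f_1,\dots,f_{12}\in H$ such that, for every initial point in $C$, the iterates (1) satisfy*

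$$\max_{1\le i\le12}|\langle f_i,x_n\rangle|\longrightarrow\infty.$$

The vectors may depend on $p$ and on the steps. Sequences with different initial points stay a bounded distance apart, so it suffices to treat the sequence normalized by (3).

Fix $\eta:=1/200$. For $k\ge1$ we write $a:=2^k$ and define

$$E_k:=\{n:\ a/2<\|x_n\|\le a,\ \ \sigma_n\ge a^{-1-\eta}\}.$$

Each $E_k$ is finite. An index is *fast* if it lies in some $E_k$, and *slow* if it is not fast and $\|x_n\|>1$. All but finitely many indices are of one of these two kinds. We use two functionals for the slow indices and ten for the fast ones.

LEMMA 5. *There are $g,h\in H$ such that $\max\{\langle g,x_n\rangle,\langle h,x_n\rangle\}\to\infty$ as $n\to\infty$ through slow indices.*

PROOF. A slow index satisfies $\sigma_n\le\|x_n\|^{-1-\eta}$. By Lemma 1(c), for each fixed $R$ we have $\langle u_R,x_n\rangle\ge R/2$ for all large slow $n$. Starting from $N_0:=0$, we can therefore choose successively

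$$R_j\ge\max\{2^{j+1},2M_{N_{j-1}}\}$$

and $N_j>N_{j-1}$ such that $\langle u_{R_j},x_n\rangle\ge2^j$ for all slow $n\ge N_j$. Put

$$g:=\sum_{i\text{ odd}}2^{-i}u_{R_i},\qquad h:=\sum_{i\text{ even}}2^{-i}u_{R_i}.$$

Let $n$ be slow, with $N_{j-1}\le n<N_j$. For $i<j$, the term $2^{-i}\langle u_{R_i},x_n\rangle$ is at least $1$. For $i>j$ it is nonnegative by Lemma 2(b), since $R_i\ge2M_n$. One of the two series omits $i=j$, and its inner product with $x_n$ is at least $(j-1)/2$. ■

We turn to the fast indices. Below, $K$ denotes a positive constant which depends only on $\delta$ and may change from line to line.

For $n\in E_k$, put $L_n:=Q_n\sigma_n^2$, and let $R(n)$ be the power of $2$ in $[2M_n,4M_n)$. Lemma 2(b) gives

$$\langle u_{R(n)},x_n\rangle\ge\delta L_n/16. \tag{6}$$

The left side is at most $a$, and $\sigma_n\ge a^{-1-\eta}$. Consequently

$$L_n\le16a/\delta,\qquad Q_n\le16a^4/\delta\qquad(n\in E_k). \tag{7}$$

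By (6), an iterate with $L_n$ large is detected by one of the vectors $u_R$. The next lemma shows that the other iterates can be covered by few balls. A set is *$\ell$-separated* if any two of its points are at distance at least $\ell$.

LEMMA 6. *Let $L\ge1$ and $0<\ell\le a$. Every $\ell$-separated subset of $\{x_n: n\in E_k,\ L_n\le L\}$ has at most $Ka^{2+6\eta}L/\ell$ elements.*

PROOF. Divide the subset into classes according to the condition $s/2<\sigma_n\le s$, where $s$ is a power of $2$ with $a^{-1-\eta}\le s\le1$. There are at most $2k+1\le Ka^\eta$ classes. Let $x_{n_1},\dots,x_{n_N}$ be one of them, with $n_1<\dots<n_N$.

For $i<N$, let $m_i$ be the first index after $n_i$ with $\|x_{m_i}-x_{n_i}\|\ge\ell$. Then $m_i\le n_{i+1}$, and $\|x_j\|\le2a$ for $n_i\le j<m_i$. Moreover,

$$\ell\le\sum_{n_i\le j<m_i}t_j\sigma_j\le s\sum_{n_i\le j<m_i}t_j.$$

Add these inequalities and apply Proposition 3 with radius $2a$. We have $Q_{n_N}\le4L/s^2$, and $Q_{n_N}^\eta\le Ka^{4\eta}$ by (7). Hence

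$$(N-1)\,\ell/s\le KaQ_{n_N}^{1+\eta}\le Ka^{1+4\eta}L/s^2.$$

Since $1/s\le a^{1+\eta}$ and $a^2L/\ell\ge1$, it follows that $N\le Ka^{2+5\eta}L/\ell$. Summing over the classes completes the proof. ■

LEMMA 7. *For each $k$ there is a finite family $W_k$ of vectors in $H$ such that*

$$\sum_{w\in W_k}\|w\|^2\le2,\qquad\sum_{w\in W_k}\langle w,x_n\rangle^2\ge K^{-1}a^{2/3-6\eta}\quad\text{for all } n\in E_k.$$

PROOF. We may suppose that $E_k$ is nonempty. Let $m$ be its largest element.

We first show that $R(n)$ takes at most $Kk$ values on $E_k$. All these values are powers of $2$ between $2$ and $4M_m$, and at most four of them exceed $M_m/4$. If $R=R(n)\le M_m/4$, then parts (b) and (c) of Lemma 2 give

$$a\ge\langle u_R,x_n\rangle\ge S_n\nu_R/4\ge S_n/(8Q_m).$$

By (7), $R<4M_n\le4S_n\le32aQ_m\le Ka^5$. This proves the claim.

Let $N'\le Kk$ be the number of these values $R$, and put the vectors $u_R/\sqrt{N'}$ into $W_k$. If $n\in E_k$ and $L_n>a^{1/3}$, then by (6) one of these vectors satisfies

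$$\langle w,x_n\rangle^2\ge K^{-1}a^{2/3}/k\ge K^{-1}a^{2/3-6\eta}.$$

Next let $y_1,\dots,y_{N''}$ be a maximal $(a/4)$-separated subset of $\{x_n:n\in E_k,\ L_n\le a^{1/3}\}$. By Lemma 6, $N''\le Ka^{4/3+6\eta}$. Put the vectors $y_i/(\|y_i\|\sqrt{N''})$ into $W_k$ as well. If $n\in E_k$ and $L_n\le a^{1/3}$, then $\|x_n-y_i\|<a/4$ for some $i$, and so

$$\big\langle y_i/\|y_i\|,\,x_n\big\rangle\ge\|y_i\|-a/4\ge a/4.$$

The corresponding vector $w$ satisfies $\langle w,x_n\rangle^2\ge a^2/(16N'')\ge K^{-1}a^{2/3-6\eta}$.

Each of the two groups of vectors contributes at most $1$ to $\sum\|w\|^2$. ■

It remains to replace these families by finitely many vectors. We use Gaussian random functionals, a known way of showing that a sequence is weakly closed; compare [7], [13].

PROOF OF THEOREM 4. Let $\gamma_{k,w}$ be independent standard Gaussian variables, and put

$$f:=\sum_{k\ge1}\frac1k\sum_{w\in W_k}\gamma_{k,w}\,w.$$

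The second moments of the terms have sum at most $2\sum k^{-2}$. So the series converges in mean square and defines a random element of $H$.

For $n\in E_k$, the variable $\langle f,x_n\rangle$ is centred Gaussian. By Lemma 7, its standard deviation is at least $K^{-1}k^{-1}a^{1/3-3\eta}$. Hence

$$\Pr\big(|\langle f,x_n\rangle|\le k\big)\le Kk^2a^{-1/3+3\eta}.$$

Let $f_1,\dots,f_{10}$ be independent copies of $f$, and let $Y_k$ be a maximal $1$-separated subset of $\{x_n:n\in E_k\}$. By (7) and Lemma 6, $Y_k$ has at most $Ka^{3+6\eta}$ elements. The probability that some $y\in Y_k$ satisfies $\max_{i\le10}|\langle f_i,y\rangle|\le k$ is therefore at most

$$Ka^{3+6\eta}\big(k^2a^{-1/3+3\eta}\big)^{10}=Kk^{20}\,2^{-k(1/3-36\eta)}.$$

Since $36\eta<1/3$, these probabilities are summable. By the Borel-Cantelli lemma, we may fix $f_1,\dots,f_{10}\in H$ for which the event occurs for only finitely many $k$.

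For $n\in E_k$, the point $x_n$ is within distance $1$ of $Y_k$. So for all large $k$ and all $n\in E_k$,

$$\max_{i\le10}|\langle f_i,x_n\rangle|\ge k-\max_{i\le10}\|f_i\|.$$

As each $E_k$ is finite, the left side tends to infinity along the fast indices. Taking $f_{11}:=g$ and $f_{12}:=h$ from Lemma 5 finishes the proof. ■

For the means of the iterates a single functional is enough, and the steps need not stay away from $1$.

THEOREM 8. *Let $H$, $C$ and $p$ be as in Theorem 4. There is $f\in H$ such that, for every initial point and all steps $t_n\in[0,1]$ with divergent sum,*

$$\Big\langle f,\ \frac1{S_n}\sum_{j<n}t_jx_{j+1}\Big\rangle\longrightarrow+\infty.$$

PROOF. As before, it suffices to treat one initial point, and we may take $x_0=0$ and $\|p(0)\|=1$. Fix $R$, and put $U_n:=\sum_{j<n}t_j\langle u_R,x_{j+1}\rangle$. Summing Lemma 1(b) gives

$$\|x_n\|^2-2R\langle u_R,x_n\rangle\le2\nu_R(U_n-RS_n). \tag{8}$$

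The left side is at least $-R^2$, so $\liminf U_n/S_n\ge R$.

Moreover, $U_n\ge0$ for all $n$. Indeed, at a first index with $U_n<0$ we would have $\langle u_R,x_n\rangle<0$. The left side of (8) would then be positive and the right side negative.

Now take $f:=\sum_{k\ge1}2^{-k}u_{2^k}$. Each term makes a nonnegative contribution to the inner product, with lower limit at least $1$. ■

**3. Two corollaries.** The first corollary sharpens [3, Corollary 14] in Hilbert space. No boundedness is assumed in part (b).

COROLLARY 9. *Let $p$ be any nonexpansive self-mapping of a nonempty closed convex subset of a real Hilbert space, and let $\{x_n\}$ be given by (1), with steps satisfying (2).*

*(a) Either $\{x_n\}$ converges weakly to a fixed point of $p$, or $\|Px_n\|\to\infty$ for some orthogonal projection $P$ of rank at most $12$.*

*(b) If $\{x_n\}$ has a weak cluster point $z$, then $p(z)=z$ and $\{x_n\}$ converges weakly to $z$.*

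PROOF. (a) If $p$ has a fixed point, weak convergence follows from [11, Theorem 2]. Otherwise let $P$ be the projection onto the span of the vectors in Theorem 4.

(b) The set $\{x:\|P(x-z)\|<1\}$ is a weak neighbourhood of $z$ for every $P$ of finite rank. This excludes the second case of (a), and in the first case the weak limit must be $z$. ■

A mapping $T:H\to H$ is *averaged* if $T=(1-t)I+tp$ with $p$ nonexpansive and $0<t<1$.

COROLLARY 10. *If $T$ is an averaged mapping of a real Hilbert space and has no fixed point, there is an orthogonal projection $P$ of rank at most $12$ such that $\|PT^nx\|\to\infty$ for every $x$. In particular, this holds for the proximal point iteration $T=(I+A)^{-1}$ of a maximal monotone operator $A$ without zeros.*

PROOF. Apply Theorem 4 with constant steps. The resolvent is averaged with $t=1/2$, and its fixed points are the zeros of $A$ [1, Chapter 23]. ■

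REMARK 11. We have not tried to minimize the number $12$. We do not know whether one functional always suffices in Theorem 4, or whether finitely many suffice in uniformly convex spaces.

In both parts of the final example, $\|x_n\|\to\infty$ and yet $x_0$ is a weak cluster point of $\{x_n\}$. Thus there is no fixed point, but no finite set of functionals detects the divergence.

EXAMPLE 12. (a) *Theorem 4 and Corollary 9 fail in the space $c_0$.* Write $x(k)$ for the coordinates of $x$. Put $\varepsilon_k:=1/(8(k!)^3)$ for $k\ge1$, and define

$$p(x)(k):=\min\Big\{x(k)+\varepsilon_k,\ \big(k-\sup_{j>k}x(j)\big)^+\Big\}.$$

Each coordinate is $1$-Lipschitz, and $|p(x)(k)|\le|x(k)|+\varepsilon_k$. So $p$ is a nonexpansive self-mapping of $c_0$. Take $x_0=0$ and any steps in $[0,1]$ with divergent sum. By induction,

$$0\le x_n(k)\le\min\{k,\varepsilon_kS_n\}.$$

Let $n_k$ be the first index with $\varepsilon_kS_n\ge k-\frac12$. For $n\le n_k$ we have

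$$x_n(k)+\varepsilon_k\le k-\tfrac14,\qquad\sup_{j>k}x_n(j)\le\varepsilon_{k+1}S_n\le\frac{k}{(k+1)^3}\le\frac18.$$

The minimum defining $p(x_n)(k)$ is therefore attained by its first entry. Hence $x_n(k)=\varepsilon_kS_n$ for $n\le n_k$. The same estimate shows that $n_k<n_{k+1}$.

For $n_k\le n\le n_{k+1}$, the quantity $\sup_{j>k}x_n(j)=x_n(k+1)$ is nondecreasing in $n$, and

$$p(x_n)(k)\ge\min\{x_n(k),\,k-x_n(k+1)\}.$$

Induction gives $x_n(k)+x_n(k+1)\ge k-\frac12$ on this range. Thus $\|x_n\|\to\infty$.

If $n\le n_k$ and $x_n(k)\ge k-1$, then $p(x_n)(j)=0$ for all $j<k$. The steps before $n_k$ for which this happens have sum at least $1/(2\varepsilon_k)-1$. So

$$x_{n_k}(j)\le k\exp\big(1-1/(2\varepsilon_k)\big)\qquad(j<k).$$

Altogether, $\|x_{n_k}-(k-\frac12)e_k\|\to0$, where $\{e_k\}$ is the unit vector basis. For any $f_1,\dots,f_d\in\ell_1$ we have $\liminf_k k\sum_i|f_i(k)|=0$. Hence $0$ is a weak cluster point of $\{x_n\}$.

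(b) *They also fail in Hilbert space when $t_n\equiv1$.* We modify Edelstein's affine isometry [5]. Regard complex $\ell_2$ as a real Hilbert space, put $\omega_j:=\exp(2\pi i/2^j)$, and define

$$p(x)(j):=\omega_jx(j)+\sqrt j\,(1-\omega_j).$$

This is an isometry of $\ell_2$, and the iterates of $0$ are $x_n(j)=\sqrt j\,(1-\omega_j^n)$. If $2^k\le n<2^{k+1}$, then $|x_n(k+2)|\ge\sqrt{2(k+2)}$. So $\|x_n\|\to\infty$.

On the other hand, $x_{2^k}(j)=0$ for $j\le k$. Thus for $f\in\ell_2$ and $k\ge1$,

$$|\langle f,x_{2^k}\rangle|\le\sqrt k\,b_k(f),\qquad\text{where}\quad b_k(f):=2\pi\sum_{l\ge1}2^{-l}\sqrt{1+l}\;|f(k+l)|.$$

By Minkowski's inequality, $\{b_k(f)\}$ is square summable. For any $f_1,\dots,f_d\in\ell_2$ it follows that $\liminf_k k\sum_i b_k(f_i)^2=0$. Again $0$ is a weak cluster point of $\{x_n\}$. ■
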